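# Systemic Collapse in the Competition for Risk Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Competition for Risk game of Abraham (2023), each of $n$ players chooses a probability of failure, failing costs a penalty $P>0$, and the survivor who took the most risk earns a unit reward. We ask how likely it is that all players fail when their failures are correlated. For the game without market frictions, we prove that this probability is at most $e^{-nP/(1+P)}$ for every copula and every Nash equilibrium. A common shock attains the bound up to a factor depending only on $P$.

For fixed $P$ and a Gaussian copula with fixed pairwise correlation $0<\rho<1$, the probability is $e^{-nI(\rho)+o(n)}$, with an explicit rate $I$ that does not depend on the penalty. The second derivative of $I$ jumps at infinitely many correlations, the first being the reciprocal of the golden ratio. The rate itself jumps at $\rho=1$, and we compute the crossover when $1-\rho$ is of order $1/n$. We also determine the exchangeable copulas for which the Nash equilibrium is unique.

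## 1. Introduction

Banks and insurers attract customers by accepting risk, and they are exposed to many of the same shocks. A regulator may tolerate the occasional failure that this produces. The event it fears is the failure of the whole sector.

The Competition for Risk (CfR) game of Abraham (2023) contains the ingredients of this problem. That paper solves the game for many players with independent failures, and studies correlated failures for two players. We combine the two settings and ask for the equilibrium probability of a *collapse*, in which every player fails.

A first calculation is alarming. In a large symmetric market, each player fails with probability about $1/(nP)$. If everybody took this risk and faced the same shock, a collapse would have probability about $1/(nP)$ as well.

We show that the true probability is exponentially small, whatever the dependence between failures. A player accepts risk only for a proportionate chance of winning, and can win only if all riskier rivals fail. This forces the players to spread over many orders of magnitude of risk. The same argument bounds the tail of the number of failures by a geometric sequence, uniformly in $n$. A common shock shows that both exponents are optimal.

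We then turn to the Gaussian dependence used by Abraham. We have no formula for the equilibrium, but on a logarithmic scale its equation converges to a dynamic program that we can solve. For $0<\rho\le(\sqrt5-1)/2$, the probability of collapse is
$$\left(\frac{\rho}{(1+\rho)^{1+1/\rho}}\right)^{n+o(n)}.$$
Infinitely many other expressions succeed this one as $\rho$ approaches $1$, and none involves $P$. The penalty reappears in the rate when $1-\rho$ is of order $1/n$.

## 2. A model of competition for correlated risk

### 2.1 Description

There are $n\ge2$ players. Player $i$ chooses a risk $r_i\in[0,1]$ and fails if $f_i<r_i$, where $f_i$ is uniform on $[0,1]$. Each player who fails pays $P>0$. The survivors with the highest risk share a reward of $1$ equally. There are no market frictions. Throughout,
$$\theta:=\frac{P}{1+P}.$$

The joint law of $(f_1,\dots,f_n)$ is the *copula*. It is *exchangeable* if it is invariant under permutations. The *Gaussian copula* with correlation $\rho\in[0,1]$ is given by
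$$f_i=\Phi\big(\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i\big),$$
where $Z,\xi_1,\dots,\xi_n$ are independent standard normal variables with distribution function $\Phi$. We call the case $\rho=1$ the *common shock*.

Players draw their risks from mixed strategies $\mu_i$, independently of each other and of the $f_i$. We write $\bar F_i(x)=\mu_i((x,1])$. The number of failures is $K$, and the probability of collapse is $\pi:=\Pr[K=n]$.

### 2.2 Related works

With independent failures and no penalty, the game is the marksmanship contest of Sakaguchi (1978). Henig and O'Neill (1992) proved that its equilibrium is unique, and Presman and Sonin (2006) allowed unequal players. Hilhorst and Appert-Rolland (2018) studied a constant-sum version for large $n$, and Alpern and Howard (2019) added an arbitrary consolation prize. These solutions use independence to factor the probability of winning.

With a common shock and no penalty, a player earns the distance to the next higher move. Apart from ties, this is the visibility game of Lotker et al. (2008), who proved uniqueness of the symmetric equilibrium and approximated it numerically for $n$ players.

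Large deviations of correlated defaults were studied by Dembo et al. (2004) and Glasserman et al. (2007). We borrow their practice of conditioning on the common factor. In their models the default probabilities are given, whereas ours are determined by the rare events being estimated. We know of no earlier estimate of the probability of collapse in these games with correlated failures.

### 2.3 Nash equilibrium

Define
$$W_i(x):=\mathbb E\Big[\mathbf 1_{\{f_i\ge x\}}\prod_{j\ne i}\big(1-\mu_j((x,f_j])\big)\Big],$$
where $(x,y]$ is empty if $y\le x$. This is the probability that Player $i$ survives at risk $x$ while no riskier rival survives. We write $w_i$ for the equilibrium payoff of Player $i$.

**Proposition 2.1.** *For every copula, every Nash equilibrium has the following properties.*

1. *$w_i\ge0$, and $W_i(x)\le w_i+Px$ on $[0,1]$, with equality on the support of $\mu_i$.*
2. *No strategy has an atom in $(0,1]$, and at least one has no atom at $0$.*
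3. *The union of the supports is an interval $[0,b]$ with $0<b\le1/(1+P)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.2.** *For every exchangeable copula, there is exactly one symmetric Nash equilibrium. Its strategy $\mu$ is atomless with support $[0,b]$, and its payoff $w$ satisfies*
$$W(x)=w+Px\quad(0\le x\le b),\qquad b=\frac{1-w}{1+P}.\tag{1}$$
*It is the only Nash equilibrium if and only if*
$$\Pr\Big[f_i<\tfrac1{1+P}\text{ for all }i\le n-2\Big]>0.\tag{2}$$

*Proof.* See Appendix B. ∎

Condition (2) holds for the Gaussian copula with $\rho\in[0,1]$, so there we may speak of *the* equilibrium.

By (1), $w=W(0)$ is the probability that $n-1$ given players fail. In the Gaussian case, let $q(Z)$ be a player's conditional probability of failure. Then $w=\mathbb E\,q(Z)^{n-1}>0$ and $\pi=\mathbb E\,q(Z)^n$, so Jensen's inequality gives
$$w^{n/(n-1)}\le\pi\le w.\tag{3}$$

## 3. Bounds for arbitrary dependence

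### 3.1 Probability of collapse

**Theorem 3.1.** *For every copula, every $n\ge2$ and $P>0$, and every Nash equilibrium,*
$$\pi\le e^{-\theta n},\qquad \Pr[K\ge k]\le\theta^{-2}(1+\theta)^{1-k}\quad(k\ge1).$$

*Proof.* Put $\nu=\sum_i\mu_i$ and $L(x)=\nu((x,1])$. Let $T(x)$ be the probability that no player with risk above $x$ survives. On the complementary event the reward goes to such players, so
$$T(x)=1-\sum_i\int_{(x,1]}(w_i+Py)\,d\mu_i(y).\tag{4}$$
By Proposition 2.1, $L$ and $T$ are continuous on $[0,1]$.

Given the risks, the probability that all players above $x$ fail is at most the smallest risk above $x$, taken to be $1$ if there is none. Taking expectations,
$$T(x)\le x+\int_x^1\prod_i\big(1-\mu_i((x,y])\big)\,dy\le M(x):=x+\int_x^1e^{L(y)-L(x)}\,dy.$$
On $(0,1]$ we have $dM=(M-x)\,d\nu$.

Set $Q=(1-\theta)T+\theta M$, so that $Q\le M$ and $Q(1)=1$. Let $0\le c\le\min_iw_i/P$. Since $(1-\theta)P=\theta$,
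$$dQ\ge\theta(c+x)\,d\nu+\theta(M-x)\,d\nu\ge\theta(Q+c)\,d\nu.$$
Hence $(Q+c)e^{\theta L}$ is nondecreasing, and
$$Q(x)+c\le(1+c)\,e^{-\theta L(x)}.\tag{5}$$

Let $a=n-L(0)$ be the total mass at zero. We have $\pi\le T(0)$, and also
$$\pi\le\mathbb E\min_ir_i=\int_0^1\prod_i\bar F_i(y)\,dy\le\int_0^1e^{L(y)-n}\,dy=e^{-a}M(0).$$
By convexity, $Q(0)\ge\pi(1-\theta+\theta e^a)\ge\pi e^{\theta a}$. Now (5) with $c=0$ gives $\pi\le e^{-\theta n}$.

For the second bound, let $X_y$ count the players with risk above $y$. If $K\ge k$, somebody outside the $k-1$ riskiest players fails. A union bound gives
$$\Pr[K\ge k]\le\int_0^1\mathbb E(X_y-k+1)_+\,dy.$$
The variable $X_y$ is a sum of independent Bernoulli variables with total mean $L(y)$. Replacing each by a Poisson variable of the same mean can only increase the expectation of a convex function.

Moreover $\theta y\le Q(y)$, so (5) gives $L(y)\le\ell(y):=\theta^{-1}\log(1/(\theta y))$. Changing variables from $y$ to $\ell$,
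$$\Pr[K\ge k]\le\sum_{j\ge k}\int_0^\infty\Pr[\mathrm{Poisson}(\ell)\ge j]\,e^{-\theta\ell}\,d\ell=\sum_{j\ge k}\frac{(1+\theta)^{-j}}{\theta}.$$
Summing the series completes the proof. ∎

### 3.2 Efficiency

Abraham (2023, Section 3.2) calls $nw$ the efficiency of the equilibrium. For independent failures, he observes numerically that it has a transition at $P$ of order $1/n$. We can prove that this threshold holds for all exchangeable copulas.

**Corollary 3.2.** *For every exchangeable copula, the symmetric equilibrium satisfies*
$$\frac{1-n\theta}{n+1}\le w\le\frac{P}{e^{\theta n}-1}.$$
*If $n\to\infty$ with $P=P_n$ bounded, then $nw\to1$ if and only if $nP\to0$, and $nw\to0$ if $nP\to\infty$. For fixed $P$, we have $\mathbb EK\to1/P$ and $b\to1/(1+P)$.*

*Proof.* The upper bound follows from (5) with $x=0$ and $c=w/P$. Adding the payoffs gives $nw=1-\pi-P\,\mathbb EK$. The lower bound follows because $\pi\le w$ and $P\,\mathbb EK\le nPb\le n\theta$. The limits follow from the two bounds, this identity and (1). ∎

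### 3.3 The common shock

The next result shows that neither exponent in Theorem 3.1 can be improved.

**Theorem 3.3.** *Under the common shock, for all $n\ge2$ and $P>0$,*
$$\theta^2e^{-2P}e^{-\theta n}\le\pi\le e^{-\theta n}.$$
*For fixed $P$ and $k\ge1$, $\Pr[K\ge k]\to(1+\theta)^{-k}/(1+P)$ as $n\to\infty$.*

*Proof.* Put $\alpha=\theta(n+P)$. We compare $\bar F$ with
$$\phi(x)=\frac1\alpha\Big(\log\frac{w+Pb}{w+Px}\Big)_+.$$
For $s\in[0,\alpha]$, let $g(s)=e^s(1-s/\alpha)^{n-1}$ and $\Psi(s)=g(s)+P^{-1}\int_0^sg$. Suppose $0<\phi(x)\le1$. Substituting $w+Py=(w+Px)e^s$ on $[x,b]$, and using $1-b=w+Pb$, gives
$$\int_x^1\big(1-\phi(x)+\phi(y)\big)^{n-1}dy=(w+Px)\,\Psi(\alpha\phi(x)).\tag{6}$$

We claim that $\Psi>1$ on $(0,\alpha]$. We have $\Psi(0)=1$, and
$$\Psi'(s)=g(s)\Big(\frac1\theta-\frac{n-1}{\alpha-s}\Big)$$
is first positive and then negative. It therefore suffices to check $s=\alpha$. Expand $e^s$ in a power series, then use $1/(1+z)\ge e^{-z}$ and $e^z\ge1+z$:
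$$\int_0^\alpha g=\sum_{j\ge1}\theta^j\prod_{l=0}^{j-1}\frac{n+P}{n+l}>\sum_{j\ge1}\theta^j\Big(1+\frac{Pj-\binom j2}{n+P}\Big)=P.$$
The last equality uses $\sum\theta^j=P$, $\sum j\theta^j=P(1+P)$ and $\sum\binom j2\theta^j=P^2(1+P)$. This proves the claim.

Let $x_0$ be the smallest $x\ge0$ with $\phi(x)\le1$. Suppose that $\phi-\bar F$ has a positive maximum over $[x_0,1]$ at $x$. Then $\mu((x,y])\le\phi(x)-\phi(y)$ for all $y\ge x$. By (6),
$$W(x)=\int_x^1\big(1-\mu((x,y])\big)^{n-1}dy>w+Px,$$
which contradicts Proposition 2.1. Thus $\bar F\ge\phi$ on $[x_0,1]$. Since $\bar F<1$ on $(0,1]$, we must have $x_0=0$.

The inequality $\phi(0)\le1$ gives $we^\alpha\ge1-b\ge\theta$. As $\alpha=\theta(n-1)+P$, the lower bound on $\pi$ follows from (3). The upper bound is Theorem 3.1.

Finally, $\Pr[K\ge k]=\int_0^1\Pr[\mathrm{Binomial}(n,\bar F(y))\ge k]\,dy$. By Corollary 3.2, for $y>0$,
$$n\bar F(y)\ge n\phi(y)\longrightarrow\theta^{-1}\Big(\log\frac1{(1+P)y}\Big)_+.$$
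The Poisson limit theorem and Fatou's lemma give $\liminf\Pr[K\ge k]\ge(1+\theta)^{-k}/(1+P)$. These lower bounds sum to $1/P=\lim\mathbb EK$, so each of them is the limit. ∎

## 4. Asymptotic behavior under Gaussian correlation

### 4.1 The logarithmic scale

In this section $P$ is fixed and the copula is Gaussian, with a correlation that may depend on $n$. Define
$$G_n(t)=\bar F(e^{-nt}),\qquad J_n=-\frac1n\log w,\qquad V(x)=\mathbb E\prod_{j=2}^n\big(1-\mu((x,f_j])\big).$$
Thus $G_n$ is the distribution function of $-\frac1n\log r_1$. By (3), if $J_n$ converges, then $-\frac1n\log\pi$ has the same limit.

**Proposition 4.1.** *Every subsequence has a further subsequence along which $J_n\to J\in[\theta,\infty]$ and $G_n\to G$ locally uniformly. The limit $G$ is continuous and nondecreasing, with $G(0)=0$, $G\le1$, and $G(J)=1$ if $J<\infty$. Along this subsequence, if $t_n\to t\in(0,J)$ and $x_n=e^{-nt_n}$, then*
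$$W(x_n)/x_n\to P,\qquad V(x_n)^{1/n}\to e^{-t}.\tag{7}$$

*Proof.* We have $W(x)\le V(x)\le W(x)+x$. Together with (4), this gives
$$n\int_0^x(w+Py)\,d\mu(y)\le T(x)\le V(x)\le w+(1+P)x.$$
Restricting the integral to $(x/e,x]$ shows that $n\mu((x/e,x])\le e/\theta$. Hence
$$0\le G_n(t')-G_n(t)\le\frac e\theta\Big(t'-t+\frac1n\Big)\qquad(t\le t').$$
Helly's theorem then gives a subsequence converging locally uniformly to a Lipschitz function.

Taking $x=w$ instead gives $n\mu([0,w])\le2+P$, so $G_n(J_n)\to1$. Corollary 3.2 gives $J\ge\theta$. Finally, $w/x_n\to0$ and eventually $x_n\le b$, so (7) follows from (1). ∎

We will use the proposition in the following way. Suppose that every such limit $G$ agrees on $[0,J)$ with one continuous, strictly increasing, unbounded function $\Gamma$. Then $J$ is finite and $\Gamma(J)=1$. Consequently $J_n\to\Gamma^{-1}(1)$ and $G_n\to\min(\Gamma,1)$ along the whole sequence.

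### 4.2 Fixed correlation

For a sequence $p=(p_0,p_1,\dots)$ in $[0,1)$, put
$$C_\rho(p)=\sum_{j\ge0}\rho^{-j}\log\frac1{1-p_j},\qquad\Gamma(t)=\sup\Big\{\sum_jp_j:\ C_\rho(p)\le t\Big\}.$$

**Theorem 4.2.** *Fix $P>0$ and $0<\rho<1$. Under the Gaussian copula,*
$$\lim_{n\to\infty}-\frac1n\log\pi=\lim_{n\to\infty}-\frac1n\log w=I(\rho):=\inf\Big\{C_\rho(p):\ \sum_jp_j=1\Big\}.$$
*Moreover, $-\frac1n\log r_1$ converges in law, with limiting distribution function $\min(\Gamma,1)$.*

*Proof.* Take a subsequence as in Proposition 4.1. Fix $t\in(0,J)$, put $x=e^{-nt}$, and define
$$H_n(z)=1-\mathbb E\big[\mu((x,f_1])\mid Z=z\big].$$
This function is nonincreasing, and $V(x)=\mathbb E\,H_n(Z)^{n-1}$.

For $s\in[0,t]$, let $z_n(s)=-\sqrt{2ns/\rho}$. Recall that $\log\Phi(z)\sim-z^2/2$ as $z\to-\infty$. It follows that $\Phi(z_n(s))^{1/n}\to e^{-s/\rho}$. It also follows that, when $Z=z_n(s)$, we have $-\frac1n\log f_1\to s$ for every value of $\xi_1$. Since
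$$\mu((x,f_1])=\big(G_n(t)-G_n(-\tfrac1n\log f_1)\big)_+,$$
bounded convergence gives $H_n(z_n(s))\to1-G(t)+G(s)$.

For any $s\in[0,t]$, monotonicity gives
$$V(x)\ge\Phi(z_n(s))\,H_n(z_n(s))^{n-1}.$$
For any partition $0=s_0<\dots<s_l=t$, it also gives
$$V(x)\le H_n(0)^{n-1}+\sum_{k=1}^l\Phi(z_n(s_{k-1}))\,H_n(z_n(s_k))^{n-1}+\Phi(z_n(t)).$$
Take $n$th roots, let $n\to\infty$, and then refine the partition. By (7),
$$\max_{0\le s\le t}e^{-s/\rho}\big(1-G(t)+G(s)\big)=e^{-t}.$$
The second factor is at most $1$, so every maximizer satisfies $s\le\rho t$. Rearranging,
$$G(t)=\sup_{0\le s\le\rho t}\big\{G(s)+1-e^{s/\rho-t}\big\}.\tag{8}$$

The function $\Gamma$ satisfies the same equation. Indeed,
$$C_\rho(p)=\log\frac1{1-p_0}+\rho^{-1}C_\rho(p_1,p_2,\dots),$$
so choosing $p_0=1-e^{s/\rho-t}$ leaves a budget of $s$ for the shifted sequence. Also $0\le\Gamma(t)\le t$, and $\Gamma$ is concave and unbounded. It is therefore continuous and strictly increasing, with $\Gamma^{-1}(1)=I(\rho)$.

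For $t<J$, let $\Delta(t)=\sup_{[0,t]}|G-\Gamma|$. Equation (8) gives $\Delta(t)\le\Delta(\rho t)$. Iterating, and using $\Delta(0+)=0$, we obtain $G=\Gamma$ on $[0,J)$. The observation after Proposition 4.1 completes the proof. ∎

The minimization can be done explicitly. Put $c_1=0$. For $m\ge2$, let $c_m\in(0,1)$ solve
$$c+c^2+\dots+c^m=m-1.$$
These numbers increase to $1$, starting with $c_2=(\sqrt5-1)/2$, $c_3\approx0.811$ and $c_4\approx0.888$.

**Proposition 4.3.** *For $m\ge2$ and $c_{m-1}<\rho\le c_m$,*
$$I(\rho)=I_m(\rho):=\sum_{j=0}^{m-1}\rho^{-j}\log\frac{\rho^jS_m}{m-1},\qquad S_m=\sum_{j=0}^{m-1}\rho^{-j}.$$
*On $(0,1)$, the function $I$ is continuously differentiable and decreases strictly from $\infty$ to $1$. Its second derivative jumps at every $c_m$ with $m\ge2$.*

*Proof.* For $\kappa>0$, the number $p_j=(1-\kappa\rho^{-j})_+$ minimizes $\rho^{-j}\log\frac1{1-p}-p/\kappa$ over $p\in[0,1)$. This sequence is therefore optimal if its sum is $1$. Take $\kappa=(m-1)/S_m$. The condition $c_{m-1}<\rho\le c_m$ says exactly that $p_{m-1}>0=p_m$, and the sum is then $1$. This proves the formula.

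With $\beta=1/(1+\rho+\dots+\rho^m)$, subtraction gives
$$I_m-I_{m+1}=S_{m+1}\Big(\beta\log(m\beta)+(1-\beta)\log\frac{m(1-\beta)}{m-1}\Big).$$
The bracket is a relative entropy, with a zero of order exactly two at $\beta=1/m$, that is, at $\rho=c_m$. Since $d\beta/d\rho\ne0$, the first derivatives agree there and the second derivatives do not.

Strict monotonicity follows from the definition of $C_\rho$, since a feasible $p$ has $p_j>0$ for some $j\ge1$. The formula for $I_2$ gives $I(0+)=\infty$. Finally, $C_\rho(p)\ge\sum p_j$, and taking $k\ge2$ equal terms gives
$$1\le I(\rho)\le\rho^{1-k}\,k\log\frac k{k-1}.$$
Let $\rho\to1$ and then $k\to\infty$. ∎

### 4.3 Nearly perfect correlation

The rate tends to $1$ as $\rho\uparrow1$, but Theorem 3.3 gives the rate $\theta<1$ at $\rho=1$. We now fill this gap.

Let $\xi$ be standard normal. For $\sigma\ge0$ and $\lambda>0$, define
$$\psi_\sigma(v)=\mathbb E\big(v+\tfrac{\sigma^2}2+\sigma\xi\big)_+,\qquad\Lambda(\lambda,\sigma)=\int_{\mathbb R}\psi_\sigma'(v)\,e^{v-\lambda\psi_\sigma(v)}\,dv.$$
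The integral is infinite for $\lambda\le1$. For $\lambda>1$, integration by parts turns it into $\lambda^{-1}\int e^{v-\lambda\psi_\sigma(v)}dv$. This is continuous and strictly decreasing in both variables, and it goes from $\infty$ to $0$ as $\lambda$ goes from $1$ to $\infty$.

Thus $\Lambda(\lambda,\sigma)=P$ has a unique solution $\lambda(\sigma)$, which is continuous and strictly decreasing. Since $\psi_\sigma(v)\ge(v+\sigma^2/2)_+$, with equality when $\sigma=0$,
$$\lambda(0)=1/\theta,\qquad1<\lambda(\sigma)\le1+e^{-\sigma^2/2}/P.\tag{9}$$

**Theorem 4.4.** *Fix $P>0$, and let the Gaussian correlations satisfy $n(1-\rho_n)\to\gamma\in(0,\infty)$. Then $-\frac1n\log\pi$ converges to the number $J_P(\gamma)$ defined by*
$$\int_0^{J_P(\gamma)}\lambda\big(\sqrt{2\gamma t}\big)\,dt=1.$$
*This rate increases continuously from $\theta$ to $1$ as $\gamma$ goes from $0$ to $\infty$.*

*Proof.* See Appendix C. ∎

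## 5. Economic implications

Penalties and correlations play different roles in a large market. In the symmetric equilibrium, the expected number of failures tends to $1/P$ for every exchangeable copula. For fixed Gaussian correlation $0<\rho<1$, however, a larger fixed penalty leaves the exponential rate of collapse unchanged, while a smaller correlation strictly improves it.

A little diversification matters a great deal. At $P=1$, the limit of $\pi^{1/n}$ is $e^{-1/2}\approx0.61$ under a common shock. It is below $e^{-1}\approx0.37$ for every fixed $\rho\in(0,1)$, and it equals $4/27\approx0.15$ at $\rho=1/2$.

This stability comes with vanishing profits. By (1), a player's expected payoff equals the probability that all of its rivals fail. Most firms take almost no risk and almost never win.

## 6. Conclusion

In the frictionless CfR game with a fixed positive penalty, Nash play makes a collapse exponentially unlikely under any dependence between failures. We found the worst possible rate, the exact rate for fixed positive Gaussian correlation, and the crossover between them. Our proofs use both the winner-take-all reward and the independence of the players' randomizations. They do not cover market frictions or correlated equilibria.

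## Appendix A. Proof of Proposition 2.1

We adapt the usual arguments against atoms and gaps (Baye et al., 1996; Lotker et al., 2008). Some care is needed because an arbitrary copula may prevent two players from surviving together.

Let $u_i(x)$ be the payoff of the move $x$. Then $v_i(x)=W_i(x)-Px$ is the payoff it would give if Player $i$ won all ties, so $u_i\le v_i$. As $y\downarrow x$, both $u_i(y)$ and $v_i(y)$ tend to $v_i(x)$. As $y\uparrow x$, both tend to the payoff at $x$ when all ties are lost, which is at most $u_i(x)$.

We have $w_i\ge u_i(0)\ge0$ and $v_i(1)=-P$. Hence $v_i\le w_i$ everywhere. Equality holds $\mu_i$-almost everywhere, and thus on the support by upper semicontinuity. This proves part 1.

For $i\ne j$, define
$$A_{ij}(x)=\prod_{k\ne i,j}\big(1-\mu_k((x,f_k])\big),\qquad B_{ij}(x)=\mathbb E\big[\mathbf 1_{\{f_i,f_j\ge x\}}A_{ij}(x)\big].$$

**Proposition A.1.** *If $x>0$ is in the support of $\mu_i$, then some $j\ne i$ satisfies $B_{ij}(x)>0$ and $\mu_j((x-\varepsilon,x])>0$ for all $\varepsilon>0$.*

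*Proof.* Part 1 gives $P\varepsilon\le W_i(x)-W_i(x-\varepsilon)$. If the event defining $W_i(x)$ occurs and the one defining $W_i(x-\varepsilon)$ does not, then some rival $j$ survives with $r_j\in(x-\varepsilon,x]$. Either $f_j\ge x$ or $r_j\le f_j<x$. Therefore
$$P\varepsilon\le\sum_{j\ne i}\mu_j((x-\varepsilon,x])\,B_{ij}(x)+\varepsilon\sum_{j\ne i}\mu_j((x-\varepsilon,x)).$$
The last term is $o(\varepsilon)$, so the first sum is positive for all small $\varepsilon$. It has finitely many terms, each monotone in $\varepsilon$, so one of them is always positive. ∎

Suppose that $\mu_i$ has an atom at $x>0$, and take $j$ as above. Then
$$v_j(x)-u_j(x)\ge\tfrac12\mu_i(\{x\})B_{ij}(x)>0.$$
Hence $u_j(x-)\le u_j(x)<w_j$. All moves in some interval $(x-\varepsilon,x]$ are then suboptimal for Player $j$, although the interval has positive mass. This is a contradiction. If every player had an atom at $0$, we would similarly have $u_i(0)<v_i(0)\le w_i$ at an atom. This proves part 2.

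The union of the supports is closed and contains a positive point. By Proposition A.1 and part 2, it accumulates from the left at each of its positive points. It is therefore an interval $[0,b]$. A player whose support contains $b$ earns $1-(1+P)b\ge0$. This proves part 3. ∎

## Appendix B. Proof of Theorem 2.2

**Existence.** We pass to a limit of finite games, as in Dasgupta and Maskin (1986). Every finite symmetric game has a symmetric equilibrium (Nash, 1951). Take one on each grid $\{0,1/m,\dots,1\}$, and pass to a weakly convergent subsequence with limit $\mu$.

The sum of the payoffs is $1-\Pr[f_i<r_i\text{ for all }i]-P\sum r_i$, which is continuous in $r$. The equilibrium payoffs therefore converge to the payoff $w$ of $(\mu,\dots,\mu)$.

A player's payoff is continuous wherever that player is not tied. Thus $u(x)\le w$ whenever $x$ is not an atom of $\mu$. For the remaining points, use $u(x)\le u(x+)$ and $u(1)=-P\le u(0)$. So $\mu$ is an equilibrium. Proposition 2.1 shows that every symmetric equilibrium is atomless and satisfies (1).

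**Uniqueness among symmetric equilibria.** Proposition A.1 at $x=b$ and exchangeability show that every equilibrium satisfies
$$\Pr[f_1,f_2\ge b]>0.\tag{B.1}$$
Let $\mu$ and $\mu'$ be symmetric equilibria with $w\ge w'$, so that $b\le b'$. Suppose that $\bar F-\bar F'$ has a positive maximum at $x$. Then $0<x<b$, and $\mu((x,y])\ge\mu'((x,y])$ for all $y$, strictly for $y\ge b'$.

Each factor $1-\mu'((x,f_j])$ is at least $\mu'([0,x])>0$. By (B.1) for $b'$,
$$w+Px=W(x)<W'(x)\le w'+Px,$$
which is a contradiction. Thus $\bar F\le\bar F'$, and so $w=W(0)\le W'(0)=w'$. The payoffs are equal, and exchanging the two equilibria gives $\mu=\mu'$.

**Equality of payoffs.** Now consider any equilibrium, and put $D_{ij}=\bar F_i-\bar F_j$. This function is continuous and vanishes on $[b,1]$. Exchanging $f_i$ and $f_j$ gives
$$W_i(x)-W_j(x)=\mathbb E\big[\mathbf 1_{\{f_i,f_j\ge x\}}A_{ij}(x)\big(D_{ij}(x)-D_{ij}(f_j)\big)\big].\tag{B.2}$$
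Choose $i$ whose support contains $b$. Every player $j$ can earn $w_i$ by playing $b$, so $w_j\ge w_i$. To the right of $x=\max\operatorname{supp}\mu_j$, the function $D_{ij}$ is nonincreasing. Then (B.2) gives $W_i(x)\ge W_j(x)$, so $w_i\ge w_j$. All players therefore earn $w=1-(1+P)b$.

**Symmetry under (2).** Let $a=\max_k\min\operatorname{supp}\mu_k$.

**Proposition B.1.** *Let $i\ne j$. Suppose that $a\in\operatorname{supp}\mu_j$ and that $D_{ij}$ has a positive maximum on $[a,1]$. Then $D_{ij}(a)>0$. If also $\mu_i((a,a+\varepsilon))>0$ for all $\varepsilon>0$, then $B_{ij}(a)=0$.*

*Proof.* Let $x$ be the largest maximizer, and let $y$ be the largest point of $\operatorname{supp}\mu_j\cap[a,x]$. Since $D_{ij}(y)=D_{ij}(x)+\mu_i((y,x])$, the point $y$ is a maximizer and $\mu_i((y,x])=0$.

At $y$, the integrand in (B.2) is nonnegative. It must vanish almost surely, because $W_i(y)\le w+Py=W_j(y)$. If $y>a$, then $A_{ij}(y)>0$ surely, and the integrand is positive when $f_i,f_j\ge b$. This contradicts (B.1), so $y=a$.

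Under the additional assumption we also have $x=a$. Then $D_{ij}(f_j)<D_{ij}(a)$ whenever $f_j>a$, which forces $B_{ij}(a)=0$. ∎

By Proposition 2.1, we can choose $i$ such that $\min\operatorname{supp}\mu_i=a$ and $\mu_i$ has no atom at $a$. Then $\bar F_i(a)=1$, and $\mu_i((a,a+\varepsilon))>0$ for all $\varepsilon>0$.

If $a>0$, Proposition A.1 gives $j$ with $a\in\operatorname{supp}\mu_j$, $D_{ij}(a)>0$ and $B_{ij}(a)>0$. This contradicts Proposition B.1. Hence $a=0$, and every support contains $0$.

Since $D_{ji}(0)\le0$, Proposition B.1 shows that $\bar F_j\le\bar F_i$ for every $j$. In particular, $b\in\operatorname{supp}\mu_i$. It also shows that any $\mu_j\ne\mu_i$ has an atom at $0$ and satisfies $B_{ij}(0)=0$.

Suppose that such a $j$ exists. Then $w=W_j(0)\le B_{ij}(0)=0$, so $b=1/(1+P)$. Every $\mu_k$ either equals $\mu_i$ or has an atom at $0$. In both cases $1-\mu_k((0,f_k])>0$ when $f_k<b$. Condition (2) then gives $B_{ij}(0)>0$, a contradiction. The equilibrium is therefore symmetric.

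**Necessity of (2).** If (2) fails, then $n\ge4$. Let the first $n-1$ players use the symmetric equilibrium of the game among themselves. Its payoff is the probability that $n-2$ given players fail, which is zero because all risks are at most $1/(1+P)$.

Let Player $n$ play $0$. This changes neither the payoffs nor the functions $W_i$ of the others. By exchangeability, $W_n(x)\le W_1(x)\le Px$, so $0$ is a best response. We obtain an asymmetric equilibrium, similar to those of the all-pay auction (Baye et al., 1996). ∎

## Appendix C. Proof of Theorem 4.4

The properties of $J_P$ follow from (9) and the continuity and monotonicity of $\lambda$. In this appendix, put $\Gamma(t)=\int_0^t\lambda(\sqrt{2\gamma s})\,ds$, so that $1<\Gamma'\le1/\theta$. Take a subsequence as in Proposition 4.1. It suffices to prove that $G=\Gamma$ on $[0,J)$.

The local Gaussian limit below is of the type found by Hüsler and Reiss (1989). We identify $G$ by touching it with test functions, as for viscosity solutions (Crandall and Lions, 1983).

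**The local limit.** Let $t_n\to t\in(0,J)$, $x_n=e^{-nt_n}$ and $\sigma=\sqrt{2\gamma t}$. Conditionally on $\Phi(Z)=x_ne^v$, the variable $\log(f_1/x_n)$ has the law of
$$Y_{n,v}=v+\log\Phi\big(\sqrt{\rho_n}\,z+\sqrt{1-\rho_n}\,\xi\big)-\log\Phi(z),\qquad z=\Phi^{-1}(x_ne^v).$$
For $s\le nt_n$, define
$$N_n(s)=n\mu((x_n,x_ne^s])=n\big(G_n(t_n)-G_n(t_n-s_+/n)\big).$$
Since $\Phi(Z)$ is uniform, conditional independence gives
$$\frac{W(x_n)}{x_n}=\int_{-\infty}^{nt_n}e^v\Pr[Y_{n,v}\ge0]\Big(1-\frac{\mathbb EN_n(Y_{n,v})}n\Big)^{n-1}dv.\tag{C.1}$$
By (7), this tends to $P$.

We use the standard estimates $0<(\log\Phi)'(z)\le1+|z|$, and $(\log\Phi)'(z)\sim|z|$ as $z\to-\infty$. For fixed $v$ we have $z\sim-\sqrt{2nt}$, so the mean value theorem gives
$$Y_{n,v}\to v+\sigma^2/2+\sigma\xi.$$
The convergence is dominated by a multiple of $1+\xi^2$. In particular, $\Pr[Y_{n,v}\ge0]\to\psi_\sigma'(v)$.

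There is also a constant $C$ such that, for all large $n$ and all $0\le v<nt_n$,
$$\mathbb EY_{n,v}\ge v-C.\tag{C.2}$$
If $z\le0$, this follows from the same derivative bound, because $|z|\le|\Phi^{-1}(x_n)|=O(\sqrt n)$. If $z>0$, it follows from $Y_{n,v}-v\ge\log\Phi(-|\xi|)$.

Finally, put $R_n(s)=n\big(\Gamma(t_n)-\Gamma(t_n-s_+/n)\big)$. Then $s_+\le R_n(s)\le s_+/\theta$, and dominated convergence gives
$$\mathbb ER_n(Y_{n,v})\to\lambda(\sigma)\psi_\sigma(v).\tag{C.3}$$

**The upper bound.** Suppose that $G(t_*)>(1+\eta)\Gamma(t_*)$ for some $t_*<J$ and $\eta>0$. Let $t_n$ maximize $G_n-(1+\eta)\Gamma$ on $[0,t_*]$. The convergence is uniform and $G(0)=\Gamma(0)=0$, so along a subsequence $t_n\to t\in(0,t_*]$.

Maximality gives $N_n\ge(1+\eta)R_n$. The integrand in (C.1) is at most $e^v$ for $v<0$. By (C.2), it is at most a constant times $e^{-\eta v/2}$ for $v\ge0$ and large $n$. The reverse Fatou lemma and (C.3) now give
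$$P\le\Lambda\big((1+\eta)\lambda(\sigma),\sigma\big)<P,$$
a contradiction.

**The lower bound.** Suppose that $G(t_*)<(1-\eta)\Gamma(t_*)$ for some $t_*<J$ and $\eta\in(0,1)$. Let $t_n$ minimize $G_n-(1-\eta)\Gamma$ on $[0,t_*]$. Again we may assume that $t_n\to t\in(0,t_*]$.

Minimality gives $N_n\le(1-\eta)R_n$. Fatou's lemma and (C.3) give
$$P\ge\Lambda\big((1-\eta)\lambda(\sigma),\sigma\big)>P,$$
a contradiction. Thus $G=\Gamma$ on $[0,J)$, and the observation after Proposition 4.1 completes the proof. ∎
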